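# Replacing a Forbidden Region by Attraction and Repulsion in Weber's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Weber's problem, undesirable places can be modelled by a forbidden region or by facilities with negative weights. We ask when facilities can do the work of the region. Let $\mathcal R\subset\mathbb R^d$, $d\ge2$, be bounded with nonempty interior. We look for one finite set of additional attracting and repelling facilities, all using the same gauge $\gamma$, with the following property: once their weights are scaled up, they turn every problem restricted by $\mathcal R$ into an unrestricted problem with the same optimal locations.

We determine all pairs $(\gamma,\mathcal R)$ for which such a set exists, without assuming that $\gamma$ is polyhedral. Two conditions are necessary and together sufficient. The dual ball must be a signed Minkowski combination of one simplex, with nonzero coefficient, and of convex sets parallel to its facets. The interior of $\mathcal R$ must be a finite union of open zonotopes generated by the facet normals. If only a bounded planning area matters, arbitrary lower-dimensional convex sets are allowed in the first condition.

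In the plane no norm can replace any such region, whereas every triangular gauge can replace some. A replaceable simple polygon with $N$ vertices needs $\Theta(N)$ facilities. Among all $l_p$-norms in all dimensions $d\ge2$, only the maximum norm in $\mathbb R^3$ can replace a bounded region.

**Keywords:** location theory, attraction and repulsion, forbidden regions, gauges, exact penalties, box splines

## 1 Introduction

Let $Ex_1,\dots,Ex_M\in\mathbb R^d$ be existing facilities with real weights $w_m$ and gauges $\gamma_m$. Weber's problem with attraction and repulsion asks for a minimizer of

$$f(X)=\sum_{m=1}^M w_m\,\gamma_m(X-Ex_m).$$

In the restricted problem, $X$ must stay outside the interior of a forbidden region $\mathcal R$. Nickel and Dudenhöffer [11] gave polynomial algorithms for both problems in the plane under polyhedral gauges. Their model can mark a place as undesirable in two ways:

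- A negative weight makes nearby sites less attractive, and it acts on the whole space.
- A forbidden region excludes some sites and leaves all others unaffected.

We ask whether the second device can be built from weighted facilities. The additional facilities should make $\mathcal R$ prohibitively expensive, while their effects cancel exactly outside $\mathcal R$. They could then be added to any instance in place of the constraint.

Earlier work falls mainly into two groups. One treats forbidden regions with positive weights [1, 7], and the other treats negative weights without forbidden regions [3, 6]. The paper [11] combines the two features but handles the region by a separate boundary search. It is classical that the distance to the feasible set is an exact penalty for Lipschitz objectives [4, Proposition 2.4.3]. Our question is whether an exact penalty can itself be a Weber objective. We know of no earlier treatment of it.

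For bounded regions and a common gauge $\gamma$ of the additional facilities, Theorem 4.1 gives a complete answer. A replacement exists only if $\gamma$ agrees, up to lower-dimensional terms, with a multiple of the gauge of a simplex. The simplex then dictates the shapes that can be replaced. In the plane this forces $\gamma$ to be polyhedral and asymmetric, although neither property is assumed.

Several ingredients are known. Simplex gauges are the asymmetric tropical distances whose Weber problem is studied in [5]. The identity in Lemma 2.5 is a form of the classical expression of a box spline as a difference of truncated powers [2]. The formula used in Lemma 2.6 is that of the Lovász extension [10]. Piecewise linear functions that consist of lower-dimensional terms only are characterized in [9]. Our main contribution is the converse of the box spline construction: no other gauge and no other region can occur. Its first step removes the facilities one at a time by differential operators, in the spirit of Abel's method for functional equations (see [12]).

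Section 2 fixes the definitions and collects the tools. Section 3 determines the structure of an exact penalty made of facilities. Section 4 proves the classification and applies it to norms and polyhedral gauges. Section 5 makes the planar case explicit, and Section 6 concludes.

## 2 Definitions and basic concepts

### 2.1 Replacing a forbidden region

Throughout, $d\ge2$ and $\mathcal R\subset\mathbb R^d$ is bounded with $U:=int(\mathcal R)\neq\emptyset$. The *planning area* $\Omega$ is either $\mathbb R^d$ or a bounded open set containing the closure of $\mathcal R$. The feasible region is $\mathcal F:=\Omega\setminus U$.

The additional facilities have distinct sites $Y_1,\dots,Y_n\in\mathbb R^d$, which may lie outside $\Omega$. They have nonzero real weights $u_j$ and a common gauge $\gamma$, and they contribute

$$g(X)=\sum_{j=1}^n u_j\,\gamma(X-Y_j).$$

**Definition 2.1.** The function $g$ *replaces* $\mathcal R$ in $\Omega$ if for every Weber objective $f$, with arbitrary weights and gauges, there is a $\lambda_0$ such that

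$$\operatorname*{argmin}_{\Omega}\,(f+\lambda g)=\operatorname*{argmin}_{\mathcal F}f\qquad\text{for all }\lambda\ge\lambda_0 .$$

It is a *fence* if, for some constant $g_0$, we have $g=g_0$ on $\mathcal F$ and $g>g_0$ on $U$.

For a fence we put $G:=g-g_0$ on $\Omega$ and $G:=0$ elsewhere. This function is Lipschitz and nonnegative, has compact support in $\Omega$, and is positive exactly on $U$.

**Lemma 2.2.**

**a)** *If $g$ replaces $\mathcal R$, then $g$ is a fence.*

**b)** *If $g$ is a fence and $G$ is piecewise linear, then $g$ replaces $\mathcal R$.*

**Proof.** a) Take $f=\gamma(\cdot-p)$. If $p\in\mathcal F$, then $p$ solves the restricted problem. Hence $\lambda g(p)\le\gamma(X-p)+\lambda g(X)$ for all $X\in\Omega$ and all large $\lambda$, so $p$ minimizes $g$ on $\Omega$. If some $p\in U$ also minimized $g$, it would minimize $f+\lambda g$ for every $\lambda>0$, although it is infeasible.

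b) Triangulate a large cube containing $\mathcal R$ so that $G$ is affine on each simplex. Let $L$ be the diameter of the cube and $\eta$ the least positive value of $G$ at a vertex. For $X\in U$, let $\Lambda$ be the sum of its barycentric coordinates at vertices where $G>0$. Then $\Lambda\le G(X)/\eta$, and $X$ is within $\Lambda L$ of a zero of $G$. So some $Y\in\partial U\subseteq\mathcal F$ satisfies $|X-Y|\le LG(X)/\eta$.

If $\lambda$ exceeds $L/\eta$ times the Lipschitz constant of $f$, then $f(X)+\lambda G(X)>f(Y)$. Since $G=0$ on $\mathcal F$, the two sets of minimizers agree. □

### 2.2 About the distance functions

For a nonempty compact convex set $K$, let $h_K(X)=\max_{p\in K}\langle p,X\rangle$. A gauge with unit ball $B$, where $0\in int(B)$, equals $h_{B^\circ}$ for the dual ball $B^\circ$. We call $K$ *flat* if $\dim K<d$.

**Definition 2.3.** The gauge $\gamma$ is of *simplex type* if

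$$\gamma=c\,h_T+\sum_{l=1}^r c_l\,h_{K_l},\tag{2.1}$$

where $T$ is a $d$-simplex, $c\ne0$, the $c_l$ are real and the $K_l$ are flat. It is of *aligned simplex type* if, moreover, each $K_l$ can be chosen in a hyperplane parallel to a facet of $T$.

Linear functions are support functions of points. We may therefore assume that the centroid of $T$ is the origin.

Derivatives are taken in the sense of distributions, for which we refer to [8]. We write $D_w$ for the derivative along $w$, $Q(D)$ for the differential operator of a polynomial $Q$, and $\delta_Y$ for the unit mass at $Y$, with $\delta=\delta_0$. Differences are denoted by

$$\Delta_w\varphi:=\varphi-\varphi(\cdot-w)=\int_0^1(D_w\varphi)(\cdot-sw)\,ds .$$

**Lemma 2.4.**

**a)** *If $K$ lies in a hyperplane orthogonal to $w$, then $D_wh_K$ and $\Delta_{tw}h_K$ are constant functions.*

**b)** *Let $\psi$ be a linear combination of the support functions of finitely many compact convex sets. Suppose $D_{w_1}\cdots D_{w_s}\psi=0$ with $s\geq1$ and all $w_i\neq0$. Then $\psi$ is a linear combination of support functions of faces of these sets, each face lying in a hyperplane orthogonal to some $w_i$.*

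**Proof.** Part a) holds because $h_K(X+tw)=h_K(X)+t\,h_K(w)$.

For b), let $K^w$ be the face of $K$ on which $\langle\cdot,w\rangle$ is maximal. The directional derivative of $h_K$ at $w$ is $h_{K^w}$ [13, Theorem 1.7.2]. By homogeneity,

$$h_K(X+tw)-t\,h_K(w)\longrightarrow h_{K^w}(X)\qquad(t\to\infty).$$

The convergence is locally uniform, since these functions have a common Lipschitz constant. Thus $\psi(\cdot+tw_1)-t\psi(w_1)$ converges to a combination $\psi^{w_1}$ of support functions of faces orthogonal to $w_1$.

If $s=1$, then $\psi$ is invariant along $w_1$, so $\psi=\psi^{w_1}$. If $s\ge2$, then $D_{w_2}\cdots D_{w_s}\psi$ is invariant along $w_1$. Passing to the limit gives $D_{w_2}\cdots D_{w_s}(\psi-\psi^{w_1})=0$, and induction applies. □

### 2.3 Simplices and bricks

Let $T$ have vertices $p_0,\dots,p_d$ with sum zero. Define $v_0,\dots,v_d$ by

$$\langle p_i,v_j\rangle=\delta_{ij}-\tfrac1{d+1}.$$

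The $v_j$ are facet normals of $T$. They sum to zero, and any $d$ of them are linearly independent. Conversely, any vectors with these two properties determine such a simplex. With coordinates $x_i:=\langle p_i,X\rangle$ we have

$$X=\sum_i x_iv_i,\qquad \sigma(X):=h_T(X)=\max_i x_i .$$

A *brick* is a translate of an open zonotope

$$Z(t)=\Big\{\sum_{i=0}^d z_iv_i:\ 0<z_i<t_i\Big\},\qquad t_0,\dots,t_d>0 .$$

Bricks are hexagons for $d=2$ and rhombic dodecahedra, with arbitrary edge lengths, for $d=3$. The family of bricks depends only on the lines $\mathbb Rv_i$.

**Lemma 2.5.** *The function $b_t(X):=\big(\min_i x_i-\max_i(x_i-t_i)\big)_+$ is positive exactly on $Z(t)$, and*

$$\Delta_{t_0v_0}\cdots\Delta_{t_dv_d}\,\sigma=(-1)^d\,b_t .\tag{2.2}$$

*Moreover, $D_{v_0}\cdots D_{v_d}\,\sigma=\kappa\delta$ with $\kappa\ne0$.*

**Proof.** The value $b_t(X)$ is the length of the interval $\{s: 0<x_i-s<t_i\text{ for all }i\}$. This gives the first claim.

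For $S\subseteq\{0,\dots,d\}$ we have

$$\sigma\Big(X-\sum_{i\in S}t_iv_i\Big)=\max_i\big(x_i-t_i1_S(i)\big)+\frac1{d+1}\sum_{i\in S}t_i .$$

The last term disappears in the alternating sum over $S$. For large $L$ we can write $\max_i y_i=L-\int_{-L}^L\prod_i1[y_i\le s]\,ds$. The left side of (2.2) is therefore

$$-\int\prod_i\big(1[x_i\le s]-1[x_i-t_i\le s]\big)\,ds=(-1)^db_t(X).$$

Finally, put all $t_i=\tau$, divide by $\tau^{d+1}$ and let $\tau\to0$. This gives the last claim with $\kappa=(-1)^d\int b_{(1,\dots,1)}$. □

Suppose that $Q(D)\gamma=P(D)\delta$ for polynomials $P$ and $Q\neq0$. We call $\rho_\gamma:=P/Q$ the *symbol* of $\gamma$. It is well defined, because a second such identity gives $(Q'P)(D)\delta=(QP')(D)\delta$.

By Lemma 2.4 a), a product of directional derivatives annihilates all flat terms in (2.1). Hence a gauge of simplex type has the symbol

$$\rho_\gamma(\zeta)=\frac{c\kappa}{\prod_{i=0}^d\langle v_i,\zeta\rangle}.\tag{2.3}$$

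In particular, the lines $\mathbb Rv_i$ and the bricks are determined by $\gamma$.

For $\emptyset\ne S\subsetneq\{0,\dots,d\}$, put

$$v_S:=\sum_{i\in S}v_i,\qquad\theta_S(X):=\Big(\min_{i\in S}x_i-\max_{i\notin S}x_i\Big)_+,\qquad C_S:=\{\theta_S>0\}.$$

**Lemma 2.6.** *For a nonempty bounded open set $U$, the following are equivalent.*

1. *$U$ is a finite union of bricks.*
2. *$U=\{G>0\}$ for a nonnegative linear combination $G$ of translates of $\sigma$. (The function is nonnegative; its coefficients may have either sign.)*
3. *Near each point $p\in\partial U$, the set $U$ coincides with a union of cones $p+C_S$.*

**Proof.** 1 ⇒ 2. Add up the functions (2.2) of the bricks, with the sign $(-1)^d$.

2 ⇒ 3. Let $G=\sum_j a_j\sigma(\cdot-Y_j)$ and $p\in\partial U$, so that $G(p)=0$. Let $I_j$ be the set of indices at which $p-Y_j$ has its largest coordinate. For small $X$,

$$G(p+X)=\varphi(X):=\sum_j a_j\max_{i\in I_j}x_i .\tag{2.4}$$

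The function $\varphi$ is nonnegative, and it is linear on each closed cone on which the order of the coordinates is fixed. We have $X=\sum_S\theta_S(X)v_S$, and the $v_S$ with $\theta_S(X)>0$ lie in such a cone together with $X$. Hence $\varphi=\sum_S\varphi(v_S)\theta_S$. So $\{\varphi>0\}$ is the union of the $C_S$ with $\varphi(v_S)>0$.

3 ⇒ 1. The brick

$$Z_S^\tau:=\Big\{\sum_i z_iv_i:\ 0<z_i<\tau\ \ (i\in S),\quad-\tau<z_i<0\ \ (i\notin S)\Big\}$$

lies in $C_S$. It contains every $X\in C_S$ with $\max_i x_i-\min_i x_i<\tau$. For small $\tau$, finitely many bricks $p+Z_S^\tau\subseteq U$ therefore cover $U$ near a boundary point $p$. Each point of $U$ also lies in a brick contained in $U$. Compactness of the closure of $U$ gives a finite cover. □

## 3 The structure of a fence

In this section $\gamma$ is an arbitrary gauge and $g$ is a fence for $\mathcal R$ in $\Omega$. We first isolate a single facility.

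**Lemma 3.1.** *There is a product $Q$ of $n$ nonzero real linear forms such that $Q(D)\gamma=P(D)\delta$. Here $P$ is zero or a homogeneous polynomial of degree $n-d-1$.*

**Proof.** Consider the Euler operators $E_{Y,k}:=\langle X-Y,\nabla\rangle+k$. A distribution $H$ on $\mathbb R^d$ satisfies $E_{Y,k}H=0$ exactly when it is homogeneous of degree $-k$ about $Y$. For such an $H$:

1. $E_{Z,k}H=D_{Y-Z}H$ for every $Z$, and $E_{Y,k+1}D_wH=0$ for every $w$.
2. The support of $H$ is invariant under dilations about $Y$. If it is compact, it is contained in $\{Y\}$.

Fix $w\ne0$ and define distributions on $\mathbb R^d$ by

$$H_0:=D_wG,\qquad H_k:=E_{Y_k,k-1}H_{k-1}\quad(k=1,\dots,n).$$

All of them have compact support in $\Omega$. Also $H_0\ne0$, since $G$ is nonzero and has compact support. By Property 1 and induction on $k$, we have on $\Omega$

$$H_k=\sum_{j>k}u_j\,\big(D_{Y_j-Y_k}\cdots D_{Y_j-Y_1}D_w\gamma\big)(\cdot-Y_j),\tag{3.1}$$

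and the $j$-th term is annihilated by $E_{Y_j,k}$. In particular, $H_n=0$ on $\mathbb R^d$.

Let $k$ be the first index with $H_k=0$. By Property 2 the support of $H_{k-1}$ is $\{Y_k\}$. Hence at least one site lies in $\Omega$.

Renumber the sites so that $Y_n\in\Omega$, and repeat the construction. Then $H_{n-1}$ is supported in $\{Y_n\}$. By (3.1) it equals $u_n(Q(D)\gamma)(\cdot-Y_n)$ on $\Omega$, where

$$Q(\zeta):=\langle w,\zeta\rangle\prod_{j<n}\langle Y_n-Y_j,\zeta\rangle .$$

So $Q(D)\gamma$ vanishes on a punctured neighbourhood of the origin. It is homogeneous of degree $1-n$, and therefore vanishes on $\mathbb R^d\setminus\{0\}$. A distribution supported at the origin has the form $P(D)\delta$, and homogeneity determines the degree of $P$. □

The next step uses the positivity of the fence.

**Lemma 3.2.** *Let $\mu:=\sum_{Y_j\in\Omega}u_j\delta_{Y_j}$. Then $\mu\ne0$ and $Q=PV$, where $V$ is a product of $d+1$ nonzero real linear forms and*

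$$V(D)G=\mu .$$

*If $\Omega=\mathbb R^d$, then also $V(D)\gamma=\delta$.*

**Proof.** Lemma 3.1 gives $Q(D)G=P(D)\mu$ on $\Omega$. Both sides have compact support in $\Omega$, so the identity holds on $\mathbb R^d$. Apply the Laplace transform $\mathcal LH(\zeta):=\langle H,e^{-\langle\zeta,\cdot\rangle}\rangle$ to obtain an identity of entire functions,

$$Q\cdot\mathcal LG=P\cdot\mathcal L\mu .$$

Since $\mathcal LG(0)=\int G>0$, neither $P$ nor $\mu$ is zero. Let $m$ be the lowest nonzero homogeneous term in the Taylor series of $\mathcal L\mu$. Comparing lowest terms gives $(\int G)\,Q=Pm$.

Put $V:=m/\int G$. Then $Q=PV$ and $\deg V=d+1$. By unique factorization, $V$ is a product of real linear forms. Cancelling $P$ gives $V\cdot\mathcal LG=\mathcal L\mu$, that is, $V(D)G=\mu$.

Now let $\Omega=\mathbb R^d$, and put $\mu_t:=t^{d+1}\sum_ju_j\delta_{Y_j/t}$. All moments of $\mu$ of order at most $d$ vanish. Taylor's formula therefore gives $\mu_t\to m(D)\delta$ as $t\to\infty$, with supports in a fixed compact set. By homogeneity of $\gamma$,

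$$t^dG(tX)+t^dg_0=(\gamma*\mu_t)(X).$$

The first term tends to $(\int G)\,\delta$, and the right side tends to $m(D)\gamma$. Hence $g_0=0$ and $m(D)\gamma=(\int G)\,\delta$. □

**Lemma 3.3.** *Let $V=\prod_{i=0}^d\langle v_i,\cdot\rangle$. Suppose that $V(D)H=\nu$, where $H$ is Lipschitz with compact support and $\nu$ is a nonzero finite combination of point masses. Then any $d$ of the $v_i$ are linearly independent.*

**Proof.** Suppose that $d$ of them are orthogonal to some $\eta\ne0$. For fixed $\xi$ we then have $V(\xi+t\eta)=O(t)$ as $t\to\infty$. The Riemann–Lebesgue lemma, applied to $\nabla H$, shows that the Fourier transform satisfies $\widehat H(\xi+t\eta)=o(1/t)$. So $\widehat\nu(\xi+t\eta)\to0$.

As a function of $t$, this is a finite sum $\sum_k a_ke^{i\omega_kt}$ with distinct real $\omega_k$. The mean value of its squared modulus is $\sum_k|a_k|^2$, so it vanishes identically. Thus $\widehat\nu(\xi)=0$ for all $\xi$, a contradiction. □

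**Theorem 3.4.** *If $g$ is a fence, then $\gamma$ is of simplex type, and it is of aligned simplex type if $\Omega=\mathbb R^d$. With $\sigma=h_T$ and $c$ from the resulting representation (2.1),*

$$G=c\sum_{Y_j\in\Omega}u_j\,\sigma(\cdot-Y_j).\tag{3.2}$$

**Proof.** Write $V$ as a multiple of $\prod_i\langle v_i,\cdot\rangle$. By Lemmas 3.2 and 3.3, all coefficients of the linear relation among the $v_i$ are nonzero. After rescaling we may assume $\sum_iv_i=0$.

Let $T$ be the corresponding simplex. By Lemma 2.5 there is a $c\ne0$ with $V(D)(c\sigma)=\delta$. It follows that

$$Q(D)(\gamma-c\sigma)=P(D)\delta-P(D)\delta=0 ,$$

and Lemma 2.4 b) gives (2.1). If $\Omega=\mathbb R^d$, we even have $V(D)(\gamma-c\sigma)=0$. The flat sets can then be taken orthogonal to the $v_i$.

Since $G$ has compact support,

$$G=G*V(D)(c\sigma)=(V(D)G)*(c\sigma)=c\,\mu*\sigma ,$$

which is (3.2). □

## 4 Replacing a forbidden region in $\mathbb R^d$

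### 4.1 The classification

**Theorem 4.1.** *Let $\gamma$ be any gauge on $\mathbb R^d$, $d\ge2$, and let $\mathcal R$ be bounded with nonempty interior.*

**a)** *Finitely many facilities with gauge $\gamma$ can replace $\mathcal R$ in $\mathbb R^d$ if and only if $\gamma$ is of aligned simplex type and $int(\mathcal R)$ is a finite union of bricks.*

**b)** *Let $\Omega$ be a bounded open set containing the closure of $\mathcal R$. Finitely many facilities with gauge $\gamma$ can replace $\mathcal R$ in $\Omega$ if and only if $\gamma$ is of simplex type and $int(\mathcal R)$ is a finite union of bricks.*

*In a), $2^{d+1}$ facilities per brick suffice. In b), $2^{d+1+r}$ per brick suffice, where $r$ is the number of flat terms in (2.1).*

**Proof.** Necessity follows from Lemma 2.2 a), Theorem 3.4 and Lemma 2.6.

For sufficiency, let $U=\bigcup_k\big(A_k+Z(t^k)\big)$ and put

$$\nu:=(-1)^d\sum_k\Delta_{t^k_0v_0}\cdots\Delta_{t^k_dv_d}\,\delta_{A_k}.$$

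By Lemma 2.5, $G:=\sigma*\nu$ is piecewise linear, positive on $U$ and zero elsewhere.

In case a), each $K_l$ is orthogonal to some $v_i$. One difference in $\nu$ turns $h_{K_l}$ into a constant, and a second one annihilates it. Hence $g:=c^{-1}\gamma*\nu=G$.

In case b), choose a normal $w_l$ of a hyperplane containing $K_l$, with $|w_l|=2^l\operatorname{diam}\Omega$. Put $\nu':=\Delta_{w_1}\cdots\Delta_{w_r}\nu$. As before, $h_{K_l}*\nu'=0$ for every $l$. Therefore

$$g:=c^{-1}\gamma*\nu'=\sum_{S\subseteq\{1,\dots,r\}}(-1)^{|S|}\,G\Big(\cdot-\sum_{l\in S}w_l\Big).$$

For $S\ne\emptyset$ the shift is longer than $\operatorname{diam}\Omega$, so $g=G$ on $\Omega$.

In both cases Lemma 2.2 b) completes the proof. □

**Remark.** Every compact subset of an open set is covered by finitely many bricks inside that set. A gauge satisfying the relevant condition of Theorem 4.1 can thus replace any bounded region after an arbitrarily thin boundary layer has been removed. Any other gauge can replace none.

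**Remark.** The common gauge is essential. If each additional facility may choose its own polyhedral gauge, and sites may coincide, then every finite union of $d$-polytopes can be replaced.

To see this, let $G$ be the $l_\infty$-distance to $\mathbb R^d\setminus U$. It is piecewise linear, and hence a linear combination of maxima of affine functions [14]. Suppose the gradients in a maximum $\max_i a_i$ are affinely dependent. Then there are disjoint nonempty index sets $I,J$ with $\min_I a_i\le\max_Ja_i$ everywhere. The identity

$$\sum_{S\subseteq I}(-1)^{|S|}\max\{a_i: i\in S\text{ or }i\notin I\}=0$$

expresses that maximum by shorter ones. If the gradients are affinely independent, the maximum is a constant plus a translate of some $h_K$. For large $L$, this $h_K$ is the difference of the polyhedral gauges $h_K+L\|\cdot\|_1$ and $L\|\cdot\|_1$.

### 4.2 Norms and polyhedral gauges

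**Corollary 4.2.** *Let $d\ge2$.*

**a)** *A gauge that is differentiable outside the origin is not of simplex type.*

**b)** *A norm of simplex type exists only for odd $d$. For every odd $d$ there is a block norm of aligned simplex type.*

**c)** *The $l_p$-norm on $\mathbb R^d$, $1\le p\le\infty$, is of simplex type only for $p=\infty$ and $d=3$. In that case it is of aligned simplex type.*

**Proof.** a) Suppose that (2.1) holds. By Lemma 2.4, $\gamma-c\sigma$ is a combination of support functions of proper faces of $B^\circ$ and $T$. Differentiability makes $B^\circ$ strictly convex, so its proper faces are points. Then $\gamma$ is piecewise linear and $B^\circ$ is a polytope, which contradicts strict convexity.

b) The symbol of an even function is even, so $d+1$ is even by (2.3). For odd $d$, inclusion–exclusion gives

$$\max_ix_i-\min_ix_i=2\sigma(X)+\sum_{\emptyset\ne S\subsetneq\{0,\dots,d\}}(-1)^{|S|}\max_{i\in S}x_i .$$

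The left side is a block norm, and the right side is an aligned representation.

c) Part a) excludes $1<p<\infty$. The $l_1$-norm is a sum of flat terms, so its symbol is $0$, which is incompatible with (2.3).

If $l_\infty$ is of simplex type, the $d+1$ lines $\mathbb Rv_i$ are permuted by all signed permutations of the Cartesian coordinates. Some $v_i$ has $k\ge2$ nonzero entries, and its orbit contains at least $\binom dk2^{k-1}$ lines. This number can be at most $d+1$ only if $k=d\le3$. Part b) leaves $d=3$.

For $X=(x,y,z)$, put

$$(x_0,x_1,x_2,x_3)=(x+y+z,\ x-y-z,\ -x+y-z,\ -x-y+z).$$

Then $2\|X\|_\infty$ is the sum of the two largest $x_i$. Consequently

$$\|X\|_\infty=-\sigma(X)+\tfrac12\sum_{|S|=3}\max_{i\in S}x_i ,$$

which is an aligned representation. □

**Example 4.1.** For the maximum norm in $\mathbb R^3$, take all $t_i=4$ in (2.2). With the unit vectors $e_1,e_2,e_3$ we obtain

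$$2\|X\|_\infty+\sum_{i=1}^3\sum_{\pm}\|X\pm2e_i\|_\infty-\sum_{q\in\{-1,1\}^3}\|X-q\|_\infty=2\big(2-\max\{|x|+|y|,\ |x|+|z|,\ |y|+|z|\}\big)_+ .$$

Seven attracting and eight repelling facilities thus replace a rhombic dodecahedron.

For polyhedral gauges, simplex type can be tested directly from the extreme points of the unit ball.

**Theorem 4.3.** *Let $B$ be a polytope, and triangulate its boundary using only its extreme points. Then*

$$\rho_\gamma(\zeta)=\sum_{\{e_1,\dots,e_d\}}\frac{|\det(e_1,\dots,e_d)|}{\prod_i\langle e_i,\zeta\rangle}\ \sum_i\frac1{\langle e_i,\zeta\rangle},$$

*where the outer sum runs over the vertex sets of the $(d-1)$-simplices. The gauge is of simplex type if and only if $\rho_\gamma$ is the reciprocal of a polynomial.*

**Proof.** On the cone $C$ over one simplex we have $\gamma(\sum_i\lambda_ie_i)=\sum_i\lambda_i$. Differentiating twice in each $\lambda_i$ gives

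$$D_{e_1}^2\cdots D_{e_d}^2(\gamma1_C)=|\det(e_1,\dots,e_d)|\sum_i\prod_{j\ne i}D_{e_j}\,\delta .$$

Summing over the cones yields $Q(D)\gamma=P(D)\delta$, where $Q=\prod_{e\in Ext(B)}\langle e,\cdot\rangle^2$ and $P/Q$ is the stated function. Necessity of the condition is (2.3).

Conversely, suppose $\rho_\gamma=1/V$. Then $Q=PV$, so $V$ is a product of real linear forms, and by homogeneity there are $d+1$ of them.

Put $H:=\prod_e\Delta_e^2\,\gamma$. This Lipschitz function is the convolution of $Q(D)\gamma=P(D)\delta$ with a compactly supported probability measure, so it has compact support. Moreover, $V(D)H=\prod_e\Delta_e^2\,\delta\ne0$.

Lemma 3.3 now applies. As in the proof of Theorem 3.4, we obtain $Q(D)(\gamma-c\sigma)=0$ with $c\ne0$, and hence (2.1). □

## 5 The planar case

### 5.1 The gauges

**Theorem 5.1.** *Let $d=2$.*

**a)** *The gauge $\gamma$ is of simplex type if and only if $B^\circ$ is the Minkowski sum of a triangle and finitely many (possibly no) segments.*

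**b)** *It is of aligned simplex type if and only if $B$ is a polygon whose extreme points lie on exactly three lines through the origin and $B^\circ$ has no centre of symmetry.*

**Proof.** Flat sets in the plane are points and segments, so a gauge of simplex type is polyhedral.

For a polygon $K$ and a unit vector $e$, let $\ell_K(e)$ be the length of the edge with outer normal $e$, or $0$ if there is no such edge. This function depends linearly on $h_K$ and determines $K$ up to translation. A nonnegative function $\ell$ with finite support belongs to a possibly degenerate polygon exactly when $\sum_e\ell(e)e=0$. It is even exactly when that polygon is a sum of segments. Write $\ell:=\ell_{B^\circ}$ and decompose

$$\ell(e)=\big(\ell(e)-\ell(-e)\big)_++\min\{\ell(e),\ell(-e)\}.\tag{5.1}$$

a) Under (2.1) the segments cancel in $\ell(e)-\ell(-e)$. The first term of (5.1) therefore belongs to the triangle $cT$, and the second belongs to a sum of segments. The converse is immediate.

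b) The support of $\ell$ consists of the directions of the extreme points of $B$. In the aligned case it lies on the three normal lines of $T$. The first term of (5.1) is nonzero on each of these lines, so all three occur and $\ell$ is not even.

Conversely, suppose that the support lies on three lines and $\ell$ is not even. The first term of (5.1) is then nonzero, satisfies the closing condition, and uses at most one direction on each line. It therefore belongs to a triangle. The second term belongs to a sum of segments parallel to the sides of this triangle. □

Every triangular unit ball satisfies b). No norm satisfies even a).

### 5.2 The regions and the number of facilities

The lines $\mathbb Rv_0,\mathbb Rv_1,\mathbb Rv_2$ cut the plane into six sectors. Call a vertex of a polygon *sharp* if its interior angle is a translate of a single sector.

**Theorem 5.2.** *Let $d=2$. Let $\gamma$ be of simplex type, and of aligned simplex type if $\Omega=\mathbb R^2$. Let $\mathcal R$ be a simple polygon with $N$ vertices, none of which has a straight angle.*

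**a)** *The region $\mathcal R$ can be replaced in $\Omega$ if and only if every side is parallel to some $v_i$ and no vertex is sharp.*

**b)** *In that case at least $N/2+3$ facilities are necessary, and $O(N)$ facilities suffice. The implied constant is absolute for $\Omega=\mathbb R^2$ and depends only on $\gamma$ otherwise.*

**Proof.** a) The six cones $C_S$ are the interiors of the unions of two adjacent sectors. The claim follows from Theorem 4.1 and Condition 3 of Lemma 2.6.

b) *Lower bound.* Let $g$ be a fence and let $p$ be a convex vertex. Suppose that $p$ is not one of the sites. In the local form (2.4) of (3.2), every $I_j$ then has at most two elements. Since

$$\max\{x_i,x_k\}-\max\{-x_i,-x_k\}=x_i+x_k,$$

the function $\varphi(X)-\varphi(-X)$ is linear. But $\varphi$ is nonzero exactly on an angle smaller than $180^\circ$. So this linear function vanishes on an open set without vanishing identically, which is impossible. Hence every convex vertex carries a facility.

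After a linear change of coordinates, all six sectors have angle $60^\circ$. The boundary turns by $60^\circ$ at each convex vertex, and by $-60^\circ$ or $-120^\circ$ at each reflex vertex. The total turn is $360^\circ$, so at least $N/2+3$ vertices are convex.

*Upper bound.* By Theorem 4.1 it suffices to write $U$ as a union of $O(N)$ bricks.

1. At each vertex $p$, at most four small bricks $p+Z_S^\tau\subseteq U$ cover $U$ near $p$.
2. The part of a side that is not dealt with in Step 1 is contained in a compact segment in the relative interior of that side. One long, sufficiently thin brick in $U$, with an edge on this side, covers $U$ near the segment.
3. These bricks cover all points of $U$ within some positive distance of $\partial U$. Move every side inward by a sufficiently small amount. This gives a simple polygon $K\subset U$ with $N$ vertices and the same side directions, such that $U\setminus K$ is already covered.
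4. Cut $K$ into $O(N)$ trapezoids and triangles by segments parallel to $v_0$ through its vertices. All their sides are parallel to the $v_i$.
5. Each trapezoid is a parallelogram or the union of a parallelogram and a triangle. Each triangle is the union of the three parallelograms spanned at its corners by halves of its sides. Thus $K$ is a union of $O(N)$ closed parallelograms with sides parallel to the $v_i$.
6. Each of these parallelograms is a compact subset of $U$. Enlarging it slightly and adding a short segment in the third direction gives a brick in $U$ that contains it. □

In particular, a replaceable compact convex region in the plane is a hexagon with three pairs of parallel sides. No triangle, rectangle or disc can be replaced, whatever the common gauge.

### 5.3 An illustrative example

Take the first unit ball of Example 3.1 in [11], with extreme points $(1,1)$, $(-1,1)$ and $(0,-1)$. Its gauge is

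$$\gamma(x,y)=\max\{y,\ 2x-y,\ -2x-y\}.$$

Let $\mathcal R$ be the hexagon with vertices $\pm(1,1)$, $\pm(-1,1)$ and $\pm(0,2)$. Place facilities of weight $+1$ at $(1,1)$, $(-1,1)$ and $(0,-2)$, and facilities of weight $-1$ at the three opposite vertices. By (2.2), their total contribution is

$$g(x,y)=\big(4-2\max\{2|x|,\ |x|+|y|\}\big)_+ .$$

This is a fence for $\mathcal R$ in the whole plane. By Theorem 5.2, six facilities is the minimum.

For the objective $f=\gamma$, the restricted problem has the optimal locations $(1,1)$ and $(-1,1)$, with value $1$. The function $f+\lambda g$ is affine on each of the six triangles between the origin and a side of $\mathcal R$, and it equals $4\lambda$ at the origin. For every $\lambda>1/4$, its unrestricted minimizers are therefore the same two points.

## 6 Conclusions

For additional facilities with a common gauge, we have determined exactly when a bounded forbidden region can be expressed by attraction and repulsion. The gauge must be of simplex type, and of aligned simplex type if the replacement is to hold in the whole space. The interior of the region must be a finite union of bricks. For planar norms, and for all differentiable gauges, bounded forbidden regions are thus a proper extension of the model in the sense of Definition 2.1.

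We have not treated unbounded forbidden regions, such as the complements of polygons considered in [11]. Nor have we treated additional facilities that choose their gauges from a prescribed finite list. A further open question is the number of facilities needed for a replaceable polyhedron in dimension $d\ge3$.
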